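# A Complexity Dichotomy for Conic Multiplier Rules of Programs with Vanishing or Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact penalization yields M-stationarity for mathematical programs with vanishing constraints (MPVC) or complementarity constraints (MPCC), but stronger sign conditions on the multipliers are also necessary. We classify the complexity of all necessary conditions that confine each biactive multiplier pair to a fixed closed cone. Suppose that the cone contains the limiting normal cone to a union of branches, so that the condition follows from exact penalization. Then multipliers can be found by linear programming (MPVC), or approximated within $\varepsilon$ in time polynomial in the input length, the Jacobian norm, the penalty parameter and $1/\varepsilon$ (MPCC). For every other cone, computing multipliers to a constant accuracy is PPAD-hard, even at the unique minimizer of a linear problem satisfying the tailored Mangasarian-Fromovitz constraint qualification. Moreover, no polynomial-time test that accepts all minimizers of linear problems implies such a condition, unless all PPAD instances with a unique solution can be solved in polynomial time.

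**Keywords:** Vanishing constraints, Complementarity constraints, Exact penalty, M-stationarity, PPAD

## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad (G_i(x),H_i(x))\in C,\ \ i=1,\dots,m, \tag{1.1}$$

with continuously differentiable $f:R^n\to R$, $g:R^n\to R^p$, $h:R^n\to R^l$ and $G,H:R^n\to R^m$. The choice $C=\{(a,b):b\ge0,\ ab\le0\}$ gives an MPVC, and the choice $C=\{(a,b):a\ge0,\ b\ge0,\ ab=0\}$ gives an MPCC. We treat the two classes together.

Vanishing constraints model requirements, such as stress bounds in a truss, that are dropped when a design variable reaches zero [3]. Hoheisel, Kanzow and Outrata [2] introduced the tailored penalty function

$$P_\alpha(x)=f(x)+\alpha\Big[\sum_i\max\{g_i(x),0\}+\sum_i|h_i(x)|+\sum_i\operatorname{dist}_C(G_i(x),H_i(x))\Big],$$

in which we use the $l_1$-distance. They proved its exactness under a tailored Mangasarian-Fromovitz constraint qualification (MFCQ). Following the MPCC theory of [4], Hu, Zhang, Chen and Tang [1] weakened this assumption to generalized pseudonormality. It was weakened further in [5, 6].

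Although the assumptions have improved, the multiplier rule that comes out of the penalty approach is still M-stationarity. At an index with $G_i=H_i=0$ in an MPVC, it restricts the multipliers $\gamma_i$ of $H_i$ and $\nu_i$ of $G_i$ by

$$\nu_i\ge0,\qquad \gamma_i\nu_i=0,\qquad \gamma_i\ \text{of either sign}. \tag{1.2}$$

This is not the best necessary condition. Harder [7] derived stronger ones from the Poincaré-Miranda theorem; for instance, $\gamma_i\ge0$ may be added to (1.2). Procedures that produce M-multipliers are given in [9, 10]. This raises the question whether a better penalty function, or any other efficient method, can deliver the stronger conditions.

We answer this question for all necessary conditions of the form $(\gamma_i,\nu_i)\in\mathcal R$, where $\mathcal R$ is a closed cone. Call $\mathcal R$ a *penalty rule* if it contains the limiting normal cone to $C$ or to one of its two branches.

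- For a penalty rule, multipliers can be computed by linear programming or approximated by descent on a penalty function (Proposition 2.2).
- For every other rule, approximating multipliers to a constant accuracy is PPAD-hard, that is, as hard as computing a Nash equilibrium. This holds even when the minimizer is given and $P_\alpha$ is exact with a constant $\alpha$ (Theorem 3.1).
- No polynomial-time necessary optimality test, whatever its form, implies one of these other rules, unless PPAD instances with a unique solution are easy (Theorem 4.1).

In particular, adding $\gamma_i\ge0$ to (1.2) turns a problem solved by one linear program into a PPAD-complete problem. To our knowledge, no such lower bounds for multipliers at a minimizer were known. The main step is Lemma 3.4, which amplifies two arbitrarily thin gaps in $\mathcal R$ into an almost exact complementarity condition.

## 2. Some Multiplier Rules for MPVC and MPCC

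Fix a feasible point $x^*$. Near $x^*$, a pair with $(G_i(x^*),H_i(x^*))\ne(0,0)$ acts as at most one ordinary constraint, with the same penalty term. We move these constraints into $g$ and $h$ and delete inactive inequalities. Thus $F=(g,h,(G_i,H_i)_i)$ vanishes at $x^*$.

An *instance* consists of $c=\nabla f(x^*)$ and $A=F'(x^*)$, which are rational whenever algorithms are discussed. Put $\Omega=(-\infty,0]^p\times\{0\}^l\times C^m$. A *descent direction* is a vector $d$ with $Ad\in\Omega$ and $c^Td<0$. The instance is *B-stationary* if it has none. If $x^*$ is a local minimizer of $P_\alpha$, then directional differentiation gives

$$c^Td+\alpha\operatorname{dist}_\Omega(Ad)\ge0\quad\text{for all }d, \tag{2.1}$$

so the instance is B-stationary.

For $\pi=(\lambda,\mu,\gamma,\nu)$, let

$$\operatorname{res}(\pi)=c+\sum_i\lambda_i\nabla g_i(x^*)+\sum_i\mu_i\nabla h_i(x^*)-\sum_i\gamma_i\nabla H_i(x^*)+\sum_i\nu_i\nabla G_i(x^*).$$

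In the $(\gamma,\nu)$-plane, put $W=\{\nu\ge0\}$ for MPVC and $W=R^2$ for MPCC, and define

$$K_0=W\cap\{\nu\le0\},\quad K_1=W\cap\{\gamma\ge0\},\quad S=K_0\cap K_1,\quad K_M=S\cup(W\cap\{\gamma\nu=0\}).$$

The two *branches* of $C$ are $C\cap\{b=0\}$ and $C\cap\{a\le0\}$. In the coordinates $(\nu,-\gamma)$, the cones $K_0$, $K_1$ and $K_M$ are the limiting normal cones at the origin to these branches and to $C$. The cones $S$ and $K_M$ describe strong stationarity and M-stationarity.

For $J\subseteq\{1,\dots,m\}$, consider the polyhedra

$$\Lambda=\{\pi:\operatorname{res}(\pi)=0,\ \lambda\ge0,\ (\gamma_i,\nu_i)\in W\ \text{for all }i\},$$

$$\Lambda_J=\{\pi\in\Lambda:\gamma_i\ge0\ (i\in J),\ \nu_i\le0\ (i\notin J)\}.$$

By the Farkas lemma, the instance is B-stationary if and only if every $\Lambda_J$ is nonempty. An empty $\Lambda_J$ yields a descent direction by linear programming.

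We shall use the following observation twice. After slack variables are added, any linear system in $\gamma,\nu$ and auxiliary nonnegative variables has the form $\operatorname{res}(\pi)=0$, $\lambda\ge0$. It is therefore the multiplier system at the origin of a problem (1.1) with linear data.

**Definition 2.1** *A rule is a closed, possibly nonconvex, cone $\mathcal R\subseteq W$. An $\mathcal R$-multiplier is a point of $\Lambda$ with $(\gamma_i,\nu_i)\in\mathcal R$ for all $i$. An $\varepsilon$-multiplier for $\mathcal R$ is a vector $\pi$ with $\lambda\ge0$ and $\|\operatorname{res}(\pi)\|_\infty\le\varepsilon$, whose pairs $(\gamma_i,\nu_i)$ lie in $W$ and within $l_\infty$-distance $\varepsilon$ of $\mathcal R$.*

**Definition 2.2** *A rule $\mathcal R$ is necessary if every B-stationary instance has an $\mathcal R$-multiplier. In this case, $\mathrm{Search}(\mathcal R)$ is the problem of finding either an $\mathcal R$-multiplier or a descent direction for a given instance.*

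For linear data, $P_\alpha$ is exact at every local minimizer (see [6]). Hence the necessary rules are precisely those that hold wherever $P_\alpha$ is exact.

**Definition 2.3** *A penalty rule is a rule that contains $K_0$, $K_1$ or $K_M$.*

The classes PPAD [11] and PLS [12] capture Brouwer fixed point computation and local search, respectively. We use the following standard fact [11, 14]. Suppose that a self-map of the unit cube is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Then finding a point that it moves by at most $\delta$, with $\delta$ given in binary, is in PPAD.

The existence argument in the next proposition is essentially Harder's [7]. We give it in a form that also yields the complexity bound.

**Proposition 2.1** *A rule is necessary if and only if it contains*

$$\mathcal R_r=S\cup\{t(r-1,r):t\ge0\}$$

*for some $r\in[0,1]$. If a necessary rule $\mathcal R$ is a finite union of rational polyhedral cones, then $\mathrm{Search}(\mathcal R)$ is in PPAD.*

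**Proof.** Take $m=1$. An instance whose only multiplier pair is a given point of $S$ is B-stationary. So is an instance whose multiplier pairs form the segment from $(-1,0)$ to $(0,1)$. Hence a necessary rule contains some $\mathcal R_r$. In the rational polyhedral case, $r$ can be chosen rational.

Conversely, put $\ell=r\gamma+(1-r)\nu$ and

$$\psi(\gamma,\nu)=(\min\{\ell,\nu\})_+-(\min\{-\ell,-\gamma\})_+ .$$

Then $\psi\ge0$ if $\gamma\ge0$, and $\psi\le0$ if $\nu\le0$. The two terms cannot both be positive. Thus, at a zero of $\psi$, $\gamma<0$ implies $\ell\ge0$, and $\nu>0$ implies $\ell\le0$. It follows that every zero in $W\setminus S$ has $\ell=0$ and belongs to $\mathcal R_r$.

Choose $\pi^J\in\Lambda_J$, and put $\pi^J=0$ if $\Lambda_J$ is empty. For $u\in[0,1]^m$, define

$$\pi(u)=\int_0^1\pi^{\{i:\,u_i>t\}}\,dt,\qquad \psi_i(u)=\psi(\gamma_i(u),\nu_i(u)).$$

The vector $\pi(u)$ is a convex combination of at most $m+1$ of the $\pi^J$. The functions $\psi_i$ have a common Lipschitz constant $L_0\ge1$. Also, $\psi_i\le0$ where $u_i=0$, and $\psi_i\ge0$ where $u_i=1$.

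Let $\Phi(u)$ be the projection of $u-(\psi_i(u))_i$ onto the cube, and suppose that $\|\Phi(u)-u\|_\infty\le\delta$. If $\psi_i(u)>\delta$, then $u_i\le\delta$, and therefore $\psi_i(u)\le L_0\delta$. The opposite sign is symmetric, so

$$|\psi_i(u)|\le L_0\delta\quad\text{for all }i. \tag{2.2}$$

For a B-stationary instance, a fixed point of $\Phi$ thus gives an $\mathcal R_r$-multiplier.

For rational data, compute the $\pi^J$ by a fixed polynomial-time linear programming algorithm. Then $\Phi$ is computable in polynomial time and $L_0$ has polynomial bit length, so finding $u$ with (2.2) is in PPAD. If one of the sets $\Lambda_J$ used in $\pi(u)$ is empty, we obtain a descent direction.

Otherwise $\pi(u)\in\Lambda$. For each $i$, choose a polyhedral piece of $\psi$ that contains $(\gamma_i(u),\nu_i(u))$. Minimizing $\max_i|\psi(\gamma_i,\nu_i)|$ over $\Lambda$ and these pieces is a linear program whose size does not depend on $\delta$. Its value is at most $L_0\delta$, and hence is zero for a sufficiently small $\delta$ of polynomial bit length. Its solution is an $\mathcal R_r$-multiplier. ■

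Next we show that penalty rules need no fixed point computation.

**Proposition 2.2** *Let $\mathcal R$ be a penalty rule.*

(i) *If $\mathcal R$ contains $K_0$ or $K_1$, then linear programming solves $\mathrm{Search}(\mathcal R)$. This is always the case for MPVC.*

(ii) *$\mathrm{Search}(K_M)$ is in PLS.*

(iii) *If (2.1) holds, then an $\varepsilon$-multiplier for $\mathcal R$ can be computed in time polynomial in the input length, $\|A\|$, $\alpha$ and $1/\varepsilon$.*

**Proof.** (i) Use $\Lambda_\emptyset$ or $\Lambda_{\{1,\dots,m\}}$. For MPVC we have $K_0\subseteq K_M$, as observed in [7].

(ii) We read the proof of M-stationarity in [8] as a local search. Assign to $J$ the value $\min\{\|\pi\|_2^2:\pi\in\Lambda_J\}$, with $+\infty$ for an empty set. Convex quadratic programming computes this value in polynomial time. Let $J$ be locally maximal under adding or deleting one index. If its value is infinite, we obtain a descent direction.

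Otherwise let $\pi$ attain the value, and suppose that $(\gamma_i,\nu_i)\notin K_M$. Then the sign constraint imposed by $J$ at $i$ is strict, and the other sign constraint is violated. After the strict constraint is deleted, $\pi$ is still the unique point of least norm. Imposing the other constraint therefore increases the value, a contradiction.

(iii) By (i), it suffices to treat $K_M$. Let $q=p+l+2m$ and $\beta=1+\lceil\|A\|_F^2\rceil$, and put

$$Q(d)=c^Td+\tfrac12\min_{y\in\Omega}\|Ad-y\|_2^2.$$

We have $Q(0)=0$, and (2.1) gives $Q\ge-\alpha^2q/2$.

Start from $d=0$. Choose a Euclidean projection $y$ of $Ad$ onto $\Omega$, and write $Ad-y=(\lambda,\mu,(\nu_i,-\gamma_i)_i)$. Then $\lambda\ge0$ and $(\gamma_i,\nu_i)\in K_M$. Replacing $d$ by $d-\operatorname{res}(\pi)/\beta$ decreases $Q$ by at least $\|\operatorname{res}(\pi)\|_2^2/(2\beta)$. Hence at most $\alpha^2q\beta/\varepsilon^2$ steps have a residual larger than $\varepsilon$. The projection only sets coordinates to zero, so bit lengths grow linearly with the number of steps. ■

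**Remark 2.1** For MPCC, we do not determine whether $\mathrm{Search}(K_M)$ can be solved exactly in polynomial time. Such an algorithm would solve linear complementarity problems with a P-matrix $E$. Indeed, minimize $-t$ with $H=x$ and $G=Ex+tv$. A $K_M$-multiplier would satisfy $v^T\nu=1$ and $\nu_i(E^T\nu)_i\le0$ for all $i$, which is impossible for a P-matrix [19]. The output would therefore be a descent direction, and $x/t$ would solve the complementarity problem.

## 3. A Dichotomy Result for Multiplier Rules

Our goal is to show that every necessary rule outside Definition 2.3 is hard. We begin with four auxiliary results.

**Lemma 3.1** [13] *The following problem, Pure-Circuit, is PPAD-complete. A finite set of nodes is given, each being the output of exactly one gate, and each gate involves three distinct nodes. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that:*

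(i) *a NOR gate has output $1$ if both inputs are $0$, and output $0$ if some input is $1$;*

(ii) *a PURIFY gate, with one input and two outputs, has at least one output in $\{0,1\}$, and both outputs equal the input if the input is in $\{0,1\}$.*

For a nonnegative $N\times N$ matrix $E$, put $z(w)=w+Ew-\mathbf 1$. Call $w\ge0$ a *$\delta$-solution* for $E$ if $|\min\{w_i,z_i(w)\}|\le\delta$ for all $i$. Equivalently,

$$|w_i-(1-(Ew)_i)_+|\le\delta\quad\text{for all }i.$$

We specify row $i$ of $E$ by writing $w_i\leftarrow1-(Ew)_i$. Hardness results for systems of this kind appear in [13, 15]. We include a proof of the version needed here.

**Lemma 3.2** *Finding a $\frac1{20}$-solution is PPAD-hard for matrices with entries in $\{0,2,8\}$ and row sums at most $8$.*

**Proof.** Give each node of a Pure-Circuit instance a variable. Read it as $0$ if it is at most $1/20$, as $1$ if it is at least $1/2$, and as $\bot$ otherwise.

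For a NOR gate with inputs $u,u'$ and output $v$, use $v\leftarrow1-2u-2u'$. Two inputs read as $0$ give $v\ge3/4$. One input read as $1$ gives $v\le1/20$.

For a PURIFY gate with input $u$ and outputs $v,v'$, add variables $s,s'$ and use

$$s\leftarrow1-8u,\qquad s'\leftarrow1-2u,\qquad v\leftarrow1-2s,\qquad v'\leftarrow1-2s'.$$

If $u\le1/20$, then $s,s'\ge1/2$, and both outputs are read as $0$. If $u\ge1/2$, then $s,s'\le1/20$, and both are read as $1$. Finally, $v$ is read as $1$ whenever $u\ge1/8$, and $v'$ is read as $0$ whenever $u<1/8$. ■

**Lemma 3.3** *Let $\mathcal R$ be necessary but not a penalty rule. After possibly exchanging $G$ and $H$ in the MPCC case, there are rationals $0<a<b\le L$ such that every $(\gamma,\nu)\in\mathcal R$ satisfies*

$$\gamma\ge-L|\nu|,\qquad\text{and}\qquad \gamma\le a\nu\ \text{ or }\ \gamma\ge b\nu. \tag{3.1}$$

**Proof.** By Proposition 2.1, $S\subseteq\mathcal R$. For MPVC, $K_0\not\subseteq\mathcal R$ then means that $(-1,0)\notin\mathcal R$. For MPCC, $K_M\not\subseteq\mathcal R$ means that $(-1,0)$ or $(0,1)$ is missing. Exchanging $G$ and $H$ acts by $(\gamma,\nu)\mapsto(-\nu,-\gamma)$, which swaps these two points and swaps $K_0$ with $K_1$. So we may assume that $(-1,0)\notin\mathcal R$. Since $\mathcal R$ is a closed cone, the first inequality holds for all large $L$.

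Since $K_1\not\subseteq\mathcal R$, some point $(t,1)$ with $t\ge0$ is missing. By closedness, all points $(t,1)$ with $t$ in some rational interval $[a,b]\subset(0,\infty)$ are missing. This proves the alternative for $\nu>0$. For $\nu\le0$ it holds because $b\nu\le a\nu$. ■

The two sectors excluded by (3.1) may be very thin. To amplify them, we attach a chain of pairs to each variable $w_i$. The chain defines a nondecreasing sequence that ends at $z_i(w)$. The first inequality in (3.1) forces negative terms of the sequence to approach zero geometrically. The alternative in (3.1) prevents them from passing zero.

Let $E\ge0$ have row sums at most $\rho$, and let $0<\delta\le1$. Put

$$\kappa=\frac{b-a}2,\qquad L'=\frac{L+a}{\kappa},\qquad \theta=\frac{L'}{1+L'},\qquad \eta=\frac{\delta}{2(1+\rho)}.$$

Let $k$ be the least integer with $\theta^k\le\eta\delta/4$, and put

$$\tau=2^{-k-2}\delta,\qquad \varepsilon_0=\frac{\kappa\tau}{L+1}.$$

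For $\nu=(\nu_{ij})$ with $1\le i\le N$ and $1\le j\le k$, define

$$w_i(\nu)=\eta\sum_{j=1}^k\nu_{ij},\qquad t_{ij}=z_i(w(\nu))-\sum_{j'>j}\nu_{ij'},\qquad \Gamma_{ij}(\nu)=a\nu_{ij}+\kappa t_{ij}. \tag{3.2}$$

The formula for $t_{ij}$ is also used for $j=0$. There is a matrix $B$ with $\Gamma(\nu)=B\nu-\kappa\mathbf 1$.

**Lemma 3.4** *Suppose that $\mathcal R$ satisfies (3.1).*

(i) *For every set $J$ of index pairs and every $s\ge1$, there is a vector $\nu$ with entries in $\{0,s/\eta\}$ such that $\nu=0$ outside $J$, $\Gamma(\nu)\ge\kappa(s-1)$ on $J$, and $w(\nu)\in\{0,s\}^N$.*

(ii) *If $\nu\ge0$ and every pair $(\Gamma_{ij}(\nu),\nu_{ij})$ is within $l_\infty$-distance $\varepsilon_0$ of $\mathcal R$, then $w(\nu)$ is a $\delta$-solution for $E$.*

**Proof.** (i) For each $i$ that occurs in $J$, let $j(i)$ be the least $j$ with $(i,j)\in J$, and put $\nu_{i,j(i)}=s/\eta$. Let all other entries be zero. For $(i,j)\in J$ we have $j\ge j(i)$, and hence $t_{ij}=z_i\ge s-1$.

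(ii) Fix $i$, and write $t_j=t_{ij}$ and $\nu_j=\nu_{ij}$. The inequalities (3.1) hold for $(\Gamma_{ij},\nu_j)$ up to an error of $(L+1)\varepsilon_0=\kappa\tau$. Consequently,

$$t_j\ge-L'\nu_j-\tau,\qquad\text{and}\qquad t_j\le\tau\ \text{ or }\ t_j\ge2\nu_j-\tau.$$

Substituting $\nu_j=t_j-t_{j-1}$ gives

$$\theta t_{j-1}-(1-\theta)\tau\ \le\ t_j\ \le\ 2(t_{j-1})_++\tau. \tag{3.3}$$

Note that $t_k=z_i$ and $t_0=z_i-w_i/\eta$.

If $t_0\le0$, then (3.3) yields $z_i\le(2^k-1)\tau\le\delta$. If $t_0>0$, then $w_i<\eta z_i$. Thus, for every $i$,

$$z_i\le\delta\quad\text{or}\quad w_i\le\eta z_i. \tag{3.4}$$

Apply (3.4) to a largest coordinate $w_i$. The first case gives $w_i\le1+\delta$. The second gives $w_i\le\eta(1+\rho)w_i$, so $w_i=0$. Hence $\|w\|_\infty\le2$, and $z_i\le2(1+\rho)$ for all $i$. Now (3.4) shows that $\min\{w_i,z_i\}\le\delta$ for all $i$.

It remains to bound a negative $z_i$ from below. If $z_i<0$, then $w_i<1$, so $t_0\ge-1-1/\eta\ge-2/\eta$. By (3.3),

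$$z_i\ge\theta^kt_0-\tau\ge-\delta/2-\tau\ge-\delta.$$

This completes the proof. ■

In the next theorem, the tailored MFCQ is used in its dual form: $\Lambda=\{0\}$ when $c$ is replaced by $0$. For MPVC, it implies the generalized MFCQ and the generalized pseudonormality of [1].

**Theorem 3.1** *Let $\mathcal R$ be a necessary rule for MPVC or MPCC that is not a penalty rule. There are constants $\alpha>0$ and $\sigma>\varepsilon>0$, depending only on $\mathcal R$, such that computing an $\varepsilon$-multiplier for $\mathcal R$ at $x^*=0$ is PPAD-hard. This holds even for problems with the following properties:*

(i) *all functions are linear, with coefficients in a finite set depending only on $\mathcal R$;*

(ii) *the tailored MFCQ holds at $0$;*

(iii) *$P_\alpha(\xi)\ge\sigma\|\xi\|_1$ for every $\xi$, so that $0$ is the unique global minimizer of both the problem and its penalty function.*

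**Proof.** Take $E$ from Lemma 3.2 and apply (3.2) with $\rho=8$ and $\delta=1/20$. Then $\eta$, $k$ and $\varepsilon_0$ depend only on $\mathcal R$. Put

$$m=Nk,\qquad U=1+2/\eta,\qquad \sigma=\varepsilon_0/2,\qquad \varepsilon=\varepsilon_0/4.$$

Note that $\sigma\le\min\{\kappa,1\}$. Let $\nu^J$ be the vector of Lemma 3.4(i) with $s=2$, and let $\gamma^J=\Gamma(\nu^J)$. By (3.2), all entries of $\gamma^J$ and $\nu^J$ are bounded in absolute value by a constant $\alpha_0\ge U$ that depends only on $\mathcal R$. Put $\alpha=\alpha_0+1$.

*The MPVC case.* In the variables $x,y\in R^m$, consider

$$\min\ U\mathbf 1^Ty-\kappa\mathbf 1^Tx\quad\text{s.t.}\quad -y\le0,\quad (G_j,H_j)\in C\ \text{ for all }j, \tag{3.5}$$

where $G=B^Tx-y$ and $H=x$. Property (i) is clear. The multiplier equations are

$$\gamma=B\nu-\kappa\mathbf 1,\qquad \lambda+\nu=U\mathbf 1.$$

Since $\lambda,\nu\ge0$, their homogeneous version has only the zero solution. This proves (ii).

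For every $J$ we have the identity

$$f=(\gamma^J)^Tx-(\nu^J)^TG+(U\mathbf 1-\nu^J)^Ty. \tag{3.6}$$

Given any $(x,y)$, let $(\hat G_j,\hat x_j)$ be an $l_1$-nearest point of $C$ to $(G_j,x_j)$, and let $\hat y=y_+$. Take $J=\{j:\hat x_j>0\}$. On $J$ we have $\hat G_j\le0$ and $\gamma^J_j\ge\kappa$. Outside $J$ we have $\hat x_j=\nu^J_j=0$. The right side of (3.6), evaluated at $(\hat x,\hat G,\hat y)$, is therefore at least $\kappa\|\hat x\|_1+\|\hat y\|_1$.

The $l_1$-distance from $(\hat x,\hat G,\hat y)$ to $(x,G,y)$ equals the bracket $v$ in the definition of $P_\alpha$. Hence

$$f\ge\sigma\|(\hat x,\hat y)\|_1-\alpha_0v\ge\sigma\|(x,y)\|_1-\alpha v,$$

which is (iii).

An $\varepsilon$-multiplier satisfies $\nu\ge0$ and $\|\gamma-\Gamma(\nu)\|_\infty\le\varepsilon$. So every pair $(\Gamma_j(\nu),\nu_j)$ is within $2\varepsilon\le\varepsilon_0$ of $\mathcal R$. By Lemma 3.4(ii), $w(\nu)$ is a $\frac1{20}$-solution for $E$.

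*The MPCC case.* In the variables $x,y,s\in R^m$, put $G=s$, $H=x$ and $\tilde g=B^Tx-y-s$, and consider

$$\min\ U\mathbf 1^Ty-\kappa\mathbf 1^Tx+\sigma\mathbf 1^Ts\quad\text{s.t.}\quad -y\le0,\quad \tilde g\le0,\quad (s_j,x_j)\in C\ \text{ for all }j.$$

With $\tilde\lambda\ge0$ denoting the multiplier of $\tilde g$, the multiplier equations are

$$\gamma=B\tilde\lambda-\kappa\mathbf 1,\qquad \lambda+\tilde\lambda=U\mathbf 1,\qquad \nu=\tilde\lambda-\sigma\mathbf 1.$$

Properties (i) and (ii) follow as before. The identity (3.6) becomes

$$f=(\gamma^J)^Tx-(\nu^J)^T\tilde g+(\sigma\mathbf 1-\nu^J)^Ts+(U\mathbf 1-\nu^J)^Ty.$$

Replace the constraint values by nearest feasible values, and take $J=\{j:\hat x_j>0\}$. Then $\hat s=0$ on $J$, so the right side becomes at least $\sigma\|(\hat x,\hat y,\hat s)\|_1$. Property (iii) follows as above.

For an $\varepsilon$-multiplier, every pair $(\Gamma_j(\tilde\lambda),\tilde\lambda_j)$ is within $\sigma+2\varepsilon=\varepsilon_0$ of $\mathcal R$. Hence $w(\tilde\lambda)$ is a $\frac1{20}$-solution for $E$. In both cases, Lemma 3.2 completes the proof. ■

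Propositions 2.1 and 2.2 and Theorem 3.1 give the dichotomy.

**Corollary 3.1** *Let $\mathcal R$ be a necessary rule.*

(i) *Assume that PPAD is not solvable in polynomial time. Then an algorithm as in Proposition 2.2(iii) exists if and only if $\mathcal R$ is a penalty rule. For MPVC, this is also equivalent to polynomial-time solvability of $\mathrm{Search}(\mathcal R)$.*

(ii) *Assume that $\mathcal R$ is a finite union of rational polyhedral cones. Then $\mathrm{Search}(\mathcal R)$ is in $\mathrm{PPAD}\cap\mathrm{PLS}$ if $\mathcal R$ is a penalty rule, and is PPAD-complete otherwise.*

Thus, unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$, the fixed point argument of [7] cannot be replaced by a local search with polynomial-time steps, as in Proposition 2.2(ii), whatever merit function is used.

**Remark 3.1** It does not help to let the algorithm choose the point. Let $\xi\ne0$ be feasible for one of the problems in Theorem 3.1, and let $\pi$ be supported on the constraint functions that vanish at $\xi$. Then $\operatorname{res}(\pi)^T\xi=f(\xi)\ge\sigma\|\xi\|_1$, so $\|\operatorname{res}(\pi)\|_\infty>\varepsilon$.

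The following example shows the mechanism for the rule $\mathcal R_1$, which is (1.2) with $\gamma_i\ge0$. No chain is needed for this rule.

**Example 1.** With indices modulo $3$, consider the MPVC

$$\min\ \sum_{i=1}^3(2y_i-x_i)\quad\text{s.t.}\quad y_i\ge0,\quad x_i\ge0,\quad (x_i+2x_{i+1}-y_i)\,x_i\le0.$$

Feasibility implies $y\ge x\ge0$, so the origin is the unique minimizer. Its multipliers are given by $\gamma_i=\nu_i+2\nu_{i-1}-1$ and $0\le\nu_i\le2$. The choice $\nu=0$, $\gamma=-\mathbf 1$ satisfies (1.2), and there is no $S$-multiplier. An $\mathcal R_1$-multiplier must solve the fixed point equations $\nu_i=(1-2\nu_{i-1})_+$. Their only solution is $\nu=\frac13\mathbf 1$, with $\gamma=0$.

## 4. An Impossibility Result for Optimality Tests

Theorem 3.1 leaves open the possibility of guaranteeing that good multipliers exist without computing them. One might try to examine several branches, as in [9], or to solve a semidefinite relaxation. We now treat all such approaches at once.

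**Definition 4.1** *A test for a necessary rule $\mathcal R$ is an algorithm that accepts every B-stationary instance and rejects every instance without an $\mathcal R$-multiplier. It may give either answer on the remaining instances.*

**Theorem 4.1** *Let $\mathcal R$ be a necessary rule for MPVC or MPCC that is not a penalty rule. If $\mathcal R$ has a polynomial-time test, then every problem in PPAD can be solved in polynomial time on its instances with a unique solution.*

**Proof.** Take such an instance and fix one bit of its solution. We construct a linear problem that is B-stationary if the bit is $0$, and has no $\mathcal R$-multiplier if the bit is $1$. The test then reveals the solution bit by bit.

*Step 1: a verifier.* Lemma 3.2 gives an $N\times N$ matrix $E$ such that the solution can be recovered in polynomial time from any $\frac1{20}$-solution for $E$. Build an acyclic Boolean circuit $V$ of polynomial size, made of NOR gates, with $N$ groups of $720$ inputs. It forms the vector $\tilde w$, where $360\,\tilde w_i$ is the number of ones in group $i$. It accepts if and only if $\tilde w$ is a $\frac1{20}$-solution and the recovered bit is $1$.

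An assignment of bits to the wires of $V$ is an accepting computation exactly when it passes one check for each gate and one check for the output. Let $n_V$ be the number of checks. Each check involves at most three wires. For a check $e$ and real wire values $y$, define

$$\varphi_e(y)=\max_{\chi}\Big(1-\sum_{v:\chi_v=0}y_v-\sum_{v:\chi_v=1}(1-y_v)\Big)_+,$$

where $\chi$ ranges over the bit patterns on the wires of $e$ that pass $e$. This function is convex, piecewise linear, nonnegative and $3$-Lipschitz in the $l_\infty$-norm. At a bit vector, it equals $1$ if the check is passed and $0$ otherwise.

*Step 2: copies with shifted thresholds.* We use the sampling device of [16]. Put

$$T=4Nn_V,\qquad \Delta=\frac1{360T},\qquad \delta=\frac{\Delta}{60n_V}.$$

Enlarge $E$ to a matrix $E'$ by appending $T$ copies of $V$, leaving the original rows unchanged. In copy $s\in\{1,\dots,T\}$, input $j\in\{0,\dots,719\}$ of group $i$ has the threshold $\vartheta=(jT+s)\Delta\le2$. It is represented by a new variable $o$, with an auxiliary variable $o^-$ and the rows

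$$o^-\leftarrow1-w_i/\vartheta,\qquad o\leftarrow1-4o^-/\Delta.$$

A gate with inputs $o',o''$ is represented by $o\leftarrow1-2o'-2o''$. The matrix $E'$ is nonnegative, with row sums at most $\rho=4/\Delta$.

Let $\varphi(w)$ be the sum of all $\varphi_e$ over all copies. Apply (3.2) to $E'$, $\rho$ and $\delta$, and consider the system

$$\nu\ge0,\qquad \gamma=\Gamma(\nu),\qquad \varphi(w(\nu))\le T(n_V-1). \tag{4.1}$$

Here $k=O(\log(\rho/\delta))$. With one nonnegative auxiliary variable for each check, (4.1) becomes a linear system of polynomial size. By the observation in Section 2, it is the multiplier system of a linear problem of the required class.

*Step 3: the bit is $0$.* Now $V$ accepts no input. At every bit vector $w$, each copy fails some check, so $\varphi(w)\le T(n_V-1)$. Lemma 3.4(i) with $s=1$ then gives a point of $\Lambda_J$ for every $J$. The instance is B-stationary.

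*Step 4: the bit is $1$.* Suppose that an $\mathcal R$-multiplier exists. By Lemma 3.4(ii), $w=w(\nu)$ is a $\delta$-solution for $E'$.

Call a copy *bad* if $w_i\in(\vartheta-\Delta,\vartheta)$ for some $i\le N$ and one of its thresholds $\vartheta$. These intervals are disjoint for distinct thresholds, so at most $N$ copies are bad.

Consider a copy that is not bad. If $w_i\ge\vartheta$, then $o^-\le\delta$, and so $|o-1|\le5\delta/\Delta$. If $w_i\le\vartheta-\Delta$, then $o^-\ge\Delta/2-\delta\ge\Delta/4$, and so $o\le\delta$. Run $V$ on the bits that indicate whether $w_i\ge\vartheta$. By induction through the gates, a wire carrying $0$ has value at most $\delta$. A wire carrying $1$ has value within $5\delta/\Delta=1/(12n_V)$ of $1$.

The vector $\tilde w$ formed in this computation satisfies $|\tilde w_i-w_i|\le1/360$ for $i\le N$. For $E$, the functions $\min\{w_i,z_i(w)\}$ are $9$-Lipschitz in the $l_\infty$-norm. Since $\delta+9/360\le1/20$, the vector $\tilde w$ is a $\frac1{20}$-solution, and $V$ accepts. Every check in this copy therefore contributes at least $1-1/(4n_V)$ to $\varphi(w)$. Consequently,

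$$\varphi(w)\ge(T-N)\Big(n_V-\frac14\Big)\ge Tn_V-\frac T2>T(n_V-1).$$

This contradicts (4.1) and completes the proof. ■

**Remark 4.1** PPAD has hard instances with a unique solution if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [17]; see [18] on uniqueness. Under this assumption, Theorem 4.1 and Proposition 2.2(i) settle the MPVC case. A necessary rule has a polynomial-time test exactly when it contains $K_0$ or $K_1$, that is, when it already follows from the Karush-Kuhn-Tucker conditions of one fixed branch. For MPCC, the existence of such a test remains open for the rules that contain $K_M$ but neither $K_0$ nor $K_1$.
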